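\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\LMO}{\mathrm{LMO}_Q}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Stored Vertices and the Condition Number of Frank-Wolfe Methods under Relative Smoothness and Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stored Vertices and the Condition Number of Frank-Wolfe Methods}
\institute{}
\maketitle

\begin{abstract}
Vyguzov and Stonyakin proposed Bregman step sizes as a way to replace the Euclidean condition number $L/\mu$ of the Frank-Wolfe method by a relative one. We show that this replacement depends on memory. We consider methods in $\mathbb R^n$ that call the linear minimization oracle at the current gradient, receive an extreme point, and move within the convex hull of the current iterate and at most $m$ stored answers.

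Let the feasible set have diameter at most $D$ and contain a ball of radius $\delta$ around the solution. For $m<n$ and $D/\delta\ge 24n^2/(n-m)$, we construct a quadratic problem of relative condition number one on which every such method needs $\Omega\big((1-m/n)^3(L/\mu)(D/\delta)^2\log(1/\varepsilon)\big)$ iterations to reach relative accuracy $\varepsilon$. For $m\le n/2$, the classical Euclidean step is therefore optimal up to an absolute constant.

In contrast, $m=5(n+1)$ suffices for a number of oracle calls that is $O(n)$ times a logarithm, for every continuously differentiable convex objective, if convex subproblems over the stored points are solved exactly. For smooth strongly convex distributed problems with similarity constant $\sigma$, the same method needs $\widetilde O(n(1+\sigma/\mu))$ communication rounds.
\end{abstract}

\section{Introduction}

This paper concerns the problem
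\begin{equation}\label{problem}
\min_{x\in Q} f(x),
\end{equation}
with $Q\subset\mathbb R^n$ compact and convex, and $f$ convex and continuously differentiable. A minimizer is written $x^*$, and $f^*=f(x^*)$.

Let $V(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ be the Bregman divergence of a convex function $h$. Relative smoothness and relative strong convexity \cite{BBT,LFN} mean that, on $Q$,
\begin{equation}\label{relative}
\mu_{\rm rel}V(x,y)\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le L_{\rm rel}V(x,y).
\end{equation}
The divergence has triangle scaling exponent (TSE) $\gamma$ \cite{HRX} if
\[
V((1-t)x+tz,(1-t)x+t\tilde z)\le t^\gamma V(z,\tilde z),\qquad t\in[0,1],\quad x,z,\tilde z\in Q.
\]

Write $\LMO(g)=\arg\min_{s\in Q}\langle g,s\rangle$ for the linear minimization oracle (LMO). Vyguzov and Stonyakin \cite{VS} take $s_k\in\LMO(\nabla f(x_k))$ and
\begin{equation}\label{step}
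x_{k+1}=x_k+\alpha_k(s_k-x_k),\quad
\alpha_k=\min\Big\{\Big(\frac{\langle\nabla f(x_k),x_k-s_k\rangle}{2L_kV(s_k,x_k)}\Big)^{\frac1{\gamma_k-1}},1\Big\},
\end{equation}
where $L_k$ and $\gamma_k$ are adaptive estimates of $L_{\rm rel}$ and $\gamma$.

Their application is centralized distributed optimization. There the objective $F$ is an average of local losses, each $L$-smooth and $\mu$-strongly convex in the Euclidean norm. The central node knows an average $\tilde F$ of some of these losses, and one communication round gives it one gradient of $F$. \emph{Similarity} with constant $\sigma$ means that $\nabla F-\nabla\tilde F$ is $\sigma$-Lipschitz. In that case \cite{HXBBM}, \cite[Section 3]{VS}, the function $F$ satisfies \eqref{relative} with
\begin{equation}\label{kernel}
h=\tilde F+\frac\sigma2\|\cdot\|^2,\qquad L_{\rm rel}=1,\qquad \frac1{\mu_{\rm rel}}=\kappa_\sigma:=1+\frac{2\sigma}{\mu}.
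\end{equation}
It is argued in \cite{VS} that \eqref{step} gives acceleration, because $\kappa_\sigma$ can be much smaller than $L/\mu$.

The Euclidean benchmark is as follows. If $Q$ has diameter at most $D$ and contains the ball $B(x^*,\delta)$, the classical short step reduces the error by a factor $\varepsilon$ in $\lceil\K\ln(1/\varepsilon)\rceil$ iterations \cite{GM}, where
\[
\K=\frac L\mu\cdot\frac{D^2}{\delta^2}.
\]
We ask what a Frank-Wolfe method needs in order to escape the factor $L/\mu$ in the worst case. No step size is enough. The method has to store a number of vertices proportional to the dimension, and such a number suffices.

\subsection{Contributions and Outline}

Memory is understood in the sense of Definition~\ref{def:memory} below.
\begin{itemize}
\item With memory $m<n$ and $D/\delta\ge24n^2/(n-m)$, the worst case takes $\Omega((1-m/n)^3\K\log(1/\varepsilon))$ iterations (Theorem~\ref{thm:lower}). This holds even if $f=h$, $\gamma=2$, and the method knows the whole problem. A version without the logarithm covers restricted simplicial decomposition when $2m+1<n$ (Proposition~\ref{prop:rsd}).
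\item With memory $5(n+1)$, absolute accuracy $\varepsilon$ takes $O(n\log(2nM/\varepsilon))$ LMO calls, where $M$ bounds $D\|\nabla f\|$ on $Q$ (Theorem~\ref{thm:upper}). Each iteration solves convex subproblems over the stored points. No TSE, strong convexity or interior solution is needed.
\item In the distributed setting with $m\le n/2$ and $D/\delta\ge48n$, the optimal worst-case number of iterations is $\Theta(\K\log(1/\varepsilon))$ for every $\sigma\ge0$. With memory $5(n+1)$, $\widetilde O(n\kappa_\sigma)$ rounds suffice (Theorem~\ref{thm:distr}).
\item The distributed algorithm of \cite{VS}, with its exponent capped at $2$, converges sublinearly on a one-dimensional problem where the Euclidean step converges linearly (Proposition~\ref{prop:adapt}).
\end{itemize}

\subsection{Related works}

Bregman step sizes for the Frank-Wolfe method are also studied in \cite{TPT}, where the linear rates rest on a Euclidean error bound.

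The earlier lower bounds that we know of are of two kinds. Those of Jaggi \cite{Jaggi} and Lan \cite{Lan}, and the recent ones in \cite{GL,Pokutta}, apply to large classes of methods but need the dimension to exceed the number of iterations. Those of Canon and Cullum \cite{CC} and Halbey et al.\ \cite{Halbey} hold in fixed dimension, but concern boundary solutions and particular step sizes. For example, the instance of \cite{Halbey} is solved by two well-chosen steps.

Our bound holds in fixed dimension, at every iteration, for an interior solution, and for arbitrary moves among the stored vertices. It combines the zigzag of \cite{CC} with the sparsity obstruction of \cite{Jaggi,Lan}, and adds a second layer of vertices that penalizes long steps.

Restricted simplicial decomposition \cite{HLV} is the classical Frank-Wolfe method with limited memory. On a polytope with a unique solution, it terminates finitely once the memory exceeds the dimension of the optimal face. A fully corrective method with memory about $n$ is analyzed in \cite{ZGU}.

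Our upper bound follows Vaidya's idea \cite{Vaidya} of tracking a log-determinant and discarding constraints of small weight. Centered master problems in column generation are surveyed in \cite{GV}. The weights we use are the $\ell_1$ weights of Lewis \cite{Lewis}, and Lewis weights were brought into barrier methods by Lee and Sidford \cite{LS}. An oracle count of order $n\log(1/\varepsilon)$ is familiar from cutting-plane methods that may query any direction. Here it is attained with $5(n+1)$ stored points, querying only gradients of $f$ at points of their convex hull.

\subsection{Frank-Wolfe gap and memory}

By convexity, the Frank-Wolfe gap $G(x)=\max_{s\in Q}\langle\nabla f(x),x-s\rangle$ satisfies $G(x)\ge f(x)-f^*$.

\begin{definition}\label{def:memory}
A \emph{Frank-Wolfe method with memory $m$} starts from $x_0\in Q$ and $W_0=\emptyset$. At iteration $k$ it receives an extreme point $s_k\in\LMO(\nabla f(x_k))$ of $Q$ and chooses
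\[
W_{k+1}\subseteq W_k\cup\{s_k\},\qquad |W_{k+1}|\le m,\qquad x_{k+1}\in\conv(\{x_k\}\cup W_{k+1}).
\]
\end{definition}

These choices, and the breaking of ties between extreme points, may depend on $f$ and $Q$ in any way. The values $f(x_k)$ need not decrease. Memory one already includes every sequence of step sizes in $[0,1]$, and hence both algorithms of \cite{VS}. Methods that call the LMO at other vectors, such as conditional gradient sliding \cite{LZ}, are not included.

\section{Frank-Wolfe Methods with Fewer than $n$ Stored Vertices}

\subsection{The hard problem}

Fix $1\le m<n$ and $q\in(0,1/2]$, and put
\begin{equation}\label{nu}
b=\Big\lceil\frac{n-m}2\Big\rceil,\qquad \nu=\frac bn,\qquad\text{so that}\quad \frac{n-m}{2n}\le\nu\le\frac12 .
\end{equation}
We work in the $n$-dimensional affine space of points $x=(u,z)\in\mathbb R^n\times\mathbb R$ with $\sum_iu_i=n$. Let $Q$ be the polytope with the \emph{upper} and \emph{lower} vertices
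\[
v_i^+=\Big(ne_i,\ \frac4\nu-1\Big),\qquad v_i^-=\Big(\frac{ne_i+\mathbf 1}2,\ -1\Big),\qquad i=1,\dots,n.
\]
We call $i$ the index of $v_i^\pm$. The objective and the starting point are
\begin{equation}\label{hard}
f(u,z)=\frac1{2n}\|u-\mathbf 1\|^2+\frac\beta2z^2,\qquad \beta=\frac{q\nu^2}{32},\qquad x_0=(\mathbf 1,1).
\end{equation}
Thus $x^*=(\mathbf 1,0)$ and $f^*=0$.

The oracle returns a lower vertex only near the axis $u=\mathbf 1$. A long move towards fewer than $n$ lower vertices leaves this region. Returning to it requires upper vertices, and they cancel the descent.

To make this precise, let $u_I$ be the average of $u_i$ over an index set $I$ of size $b$, and define
\[
\ell_I(x)=z+4(1-u_I),\qquad \Phi(x)=\max_{|I|=b}\ell_I(x).
\]
Some $I$ has $u_I\le1$, so $\Phi(x)\ge z$. Direct substitution gives
\begin{equation}\label{vertices}
\ell_I(x_0)=1,\qquad \ell_I(v_i^+)\ge3\ \text{ for all } i,\qquad \ell_I(v_i^-)=1\ \text{ for } i\notin I.
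\end{equation}

\begin{lemma}\label{lem:oracle}
Suppose that $\LMO(\nabla f(x))$ contains a lower vertex, and let $u_{\min}=\min_iu_i$. Then $z\ge0$, $1-u_{\min}\le q\nu z/4$, and
\[
|\ell_I(x)-\ell_{I'}(x)|\le qz\qquad\text{for all } I,I' \text{ of size } b.
\]
In particular, $\ell_I(x)\ge(1-q)\Phi(x)$ for every such $I$.
\end{lemma}

\begin{proof}
We have
\[
\langle\nabla f(x),v_i^+\rangle=u_i-1+\beta z\Big(\frac4\nu-1\Big),\qquad
\langle\nabla f(x),v_i^-\rangle=\frac{u_i-1}2-\beta z.
\]
If $v_i^-$ is optimal, then $u_i=u_{\min}$. Comparison with $v_i^+$ gives
\[
0\le1-u_{\min}\le 8\beta z/\nu=q\nu z/4.
\]
For every $I$ we have $0\le b(u_I-u_{\min})\le\sum_j(u_j-u_{\min})=n(1-u_{\min})$. Hence all the averages $u_I$ lie in $[u_{\min},u_{\min}+qz/4]$, which proves the displayed claim. The last claim follows from $z\le\Phi(x)$. \qed
\end{proof}

\begin{lemma}\label{lem:growth}
For every $x\in Q$, $f(x)\ge(1-q)\Phi(x)^2f(x_0)$.
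\end{lemma}

\begin{proof}
Let $I$ attain $\Phi(x)$ and put $t=1-u_I$. Then $\|u-\mathbf 1\|^2/n\ge\nu t^2$. By the Cauchy--Schwarz inequality and $f(x_0)=\beta/2$,
\[
\Phi(x)^2=(z+4t)^2\le\Big(\frac1\beta+\frac{16}\nu\Big)(\beta z^2+\nu t^2)\le\Big(1+\frac{q\nu}2\Big)\frac{f(x)}{f(x_0)}.
\]
It remains to note that $(1+q\nu/2)^{-1}\ge1-q$. \qed
\end{proof}

\begin{lemma}[Progress lemma]\label{lem:progress}
Every Frank-Wolfe method with memory $m$ satisfies $\Phi(x_k)\ge(1-q)^{\lceil k/b\rceil}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Fix a run. Call iteration $j$ \emph{low} if $s_j$ is a lower vertex. Let $j_1$ be the first low iteration, and let $j_{i+1}$ be the first low iteration that is at least $j_i+b$. A time that does not exist is set to $\infty$.

For $k\le j_1$, the point $x_k$ is a convex combination of $x_0$ and upper vertices. So $\Phi(x_k)\ge1$ by \eqref{vertices}.

For $j_i<k\le j_{i+1}$,
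\[
x_k\in\conv\big(\{x_{j_i}\}\cup W_{j_i+1}\cup\{s_{j_i+1},\dots,s_{k-1}\}\big).
\]
Every lower vertex in the last two sets belongs to $W_{j_i+1}$ or is one of $s_{j_i+1},\dots,s_{j_i+b-1}$. These vertices have at most $m+b-1$ indices. Since $2b\le n-m+1$, some set $I$ of size $b$ avoids all of them. The function $\ell_I$ is affine, so \eqref{vertices} and Lemma~\ref{lem:oracle} give
\[
\Phi(x_k)\ge\ell_I(x_k)\ge\min\{1,\ell_I(x_{j_i})\}\ge\min\{1,(1-q)\Phi(x_{j_i})\}.
\]
By induction on $i$, $\Phi(x_k)\ge(1-q)^i$. Finally, $k>j_i\ge(i-1)b$ implies $i\le\lceil k/b\rceil$. \qed
\end{proof}

\subsection{Lower bound on the convergence rate}

\begin{theorem}\label{thm:lower}
Let $1\le m<n$, let $\nu$ be given by \eqref{nu}, and let $0<\mu\le L$ and $D/\delta\ge12n/\nu$. There are a polytope $Q\subset\mathbb R^n$ with $2n$ vertices and diameter at most $D$, an $L$-smooth and $\mu$-strongly convex quadratic $f$ with $B(x^*,\delta)\subset Q$, and an interior point $x_0$ with $f(x_0)-f^*=\mu\delta^2/2$, such that every Frank-Wolfe method with memory $m$ satisfies
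\begin{equation}\label{lower}
f(x_k)-f^*\ge\frac18\exp\Big(-\frac{512\,k}{\nu^3\K}\Big)\,(f(x_0)-f^*)\qquad\text{for all } k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Take $q=128n/(\nu^2\K)$, so that $\beta=4n/\K$. Since $\K\ge144n^2/\nu^2$ and $n\ge2$, we have $q\le1/2$. Change variables by
\[
w=\frac D{2n}(u-\mathbf 1),\qquad \zeta=\delta z,
\]
and identify $\{w:\sum_iw_i=0\}$ isometrically with $\mathbb R^{n-1}$. After multiplication by $LD^2/(4n)$, the objective \eqref{hard} becomes $\frac L2\|w\|^2+\frac\mu2\zeta^2$. Neither operation changes the runs allowed by Definition~\ref{def:memory}.

Two feasible points differ by at most $D/\sqrt2$ in $w$ and by at most $4\delta/\nu\le D/6$ in $\zeta$. So the diameter is at most $D$.

In the old variables, $Q$ contains every point with $\min_iu_i\ge1/2$ and $-1\le z\le4/\nu-1$. This shows that $x_0$ is interior. Points of $B(x^*,\delta)$ have $|z|\le1$ and $u_i\ge1-2n\delta/D\ge1/2$, so they are feasible.

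Lemmas~\ref{lem:growth} and~\ref{lem:progress}, with $1-q\ge\max\{1/2,e^{-2q}\}$, give
\[
\frac{f(x_k)-f^*}{f(x_0)-f^*}\ge(1-q)^{2k/b+3}\ge\frac18e^{-4qk/b}.
\]
Since $4q/b=512/(\nu^3\K)$, this is \eqref{lower}. \qed
\end{proof}

\begin{corollary}\label{cor:relative}
Let $1\le m<n$ and $N\ge n^2$. There is a problem in $\mathbb R^n$ with $L_{\rm rel}=\mu_{\rm rel}=1$, TSE $\gamma=2$, $V\le1/2$ on $Q\times Q$, $D=1$ and $\delta=\nu/(12n)$, and a starting point from which every Frank-Wolfe method with memory $m$ has
\[
f(x_N)-f^*\ge\frac{f(x_0)-f^*}{22}\ge\frac{\nu^3}{25000\,N}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $L=1$ and $\mu=\nu^3/(512N\delta^2)\le1$. Take $h=f$, which is quadratic and therefore has TSE $2$. \qed
\end{proof}

\begin{remark}
The contraction factor in \cite[Corollary 1]{VS} depends on the target accuracy. By Corollary~\ref{cor:relative}, no step size gives a linear rate that depends only on $L_{\rm rel}$, $\mu_{\rm rel}$, $\gamma$, $D$, $\delta$, $n$ and a bound on $V$.

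This does not contradict the conditional statement of \cite[Theorem 2]{VS}. On our problem, the scaling condition assumed there requires $G(x_k)/V(s_k,x_k)$ to stay above a positive constant. That ratio tends to zero as $x_k\to x^*$.
\end{remark}

\subsection{Restricted simplicial decomposition}

The method of \cite{HLV} keeps an older iterate in place of the current one. More generally, a method may keep an \emph{anchor} $y_k$, with $y_0=x_0$, and replace the rule for $x_{k+1}$ in Definition~\ref{def:memory} by
\begin{equation}\label{anchor}
y_{k+1}\in\conv(\{y_k\}\cup W_k),\qquad x_{k+1}\in\conv(\{y_{k+1}\}\cup W_{k+1}).
\end{equation}

\begin{proposition}\label{prop:rsd}
Let $2m+1<n$. Take $\nu$ and the problem of Theorem~\ref{thm:lower} for memory $2m+1$. Every method \eqref{anchor} with $|W_k|\le m$ satisfies
\[
f(x_k)-f^*\ge\tfrac18(f(x_0)-f^*)\qquad\text{for } 0\le k\le \nu^5\K/4096-n.
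\]
\end{proposition}

\begin{proof}
If the range of $k$ is nonempty, then $q\le1/4$. Define the times $j_i$ as in Lemma~\ref{lem:progress}, and put $W_\infty=\emptyset$. Choose a set $I_0$ of size $b$ that avoids the indices of $W_{j_1}$. For finite $j_i$, choose $I_i$ of size $b$ that avoids the indices of $W_{j_i}$, of $W_{j_{i+1}}$, and of $s_{j_i},\dots,s_{j_i+b-1}$. This is possible because now $2b\le n-2m$.

By \eqref{vertices}, $\ell_{I_0}\ge1$ at $x_k$ and $y_k$ for $k\le j_1$. For $j_i<k\le j_{i+1}$, both points lie in the convex hull of $y_{j_i}$, $W_{j_i}$ and $s_{j_i},\dots,s_{k-1}$. Hence
\begin{equation}\label{block}
\min\{\ell_{I_i}(x_k),\ell_{I_i}(y_k)\}\ge\min\{1,\ell_{I_i}(y_{j_i})\}.
\end{equation}

Now let $j=j_i$, and let $t$ be the weight of $y_j$ in a representation of $x_j$ by $y_j$ and $W_j$. Lemma~\ref{lem:oracle} and $z\le4/\nu$ show that $u_{I_i}\ge1-q\ge3/4$ at $x_j$. This average is at most $1/\nu$ at $y_j$ and at most $1/2$ on $W_j$. Therefore $t\ge\nu/4$.

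The difference $\ell_{I_{i-1}}-\ell_{I_i}$ vanishes on $W_j$, and it is at most $4q/\nu$ at $x_j$ by Lemma~\ref{lem:oracle}. So it is at most $16q/\nu^2$ at $y_j$. Together with \eqref{block}, this gives by induction
\[
\Phi(x_k)\ge1-16q\nu^{-2}\lceil k/b\rceil .
\]
In the stated range, $\lceil k/b\rceil\le\nu^4\K/(4096n)=\nu^2/(32q)$. Thus $\Phi(x_k)\ge1/2$, and Lemma~\ref{lem:growth} applies. \qed
\end{proof}

\section{A Frank-Wolfe Method with $5(n+1)$ Stored Vertices}

We return to the general problem \eqref{problem}. Let $D$ bound the diameter of $Q$, let $D\|\nabla f\|\le M$ on $Q$, and let $0<\varepsilon\le M$. Put
\[
d=n+1,\qquad \xi=10^{-3},\qquad \rho=\frac{\varepsilon}{10^4\,dM},\qquad \hat x=\Big(\frac{x-x_0}D,\,1\Big)\in\mathbb R^d .
\]
For a list $W=(s_1,\dots,s_r)$ of points of $Q$, with repetitions allowed, and weights $\lambda\ge0$, define
\begin{equation}\label{Lambda}
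\Lambda(\lambda)=\max\Big\{\ln|\det A|:\ A=\sum_i\lambda_i\hat s_i\theta_i^\top+\rho\Theta,\ \ \|\theta_i\|\le1,\ \|\Theta\|_{\rm op}\le1\Big\}.
\end{equation}
Here $\theta_i\in\mathbb R^d$ and $\Theta\in\mathbb R^{d\times d}$. For $\lambda$ in the unit simplex, write $x(\lambda)=\sum_i\lambda_is_i$. Informally, $\Lambda$ measures how freely $x(\lambda)$ can be moved by reweighting the stored points.

The function $\Lambda$ is continuous and at least $d\ln\rho$. It is also concave. Indeed, $A$ is linear and the constraints are convex in the variables $(\lambda,(\lambda_i\theta_i)_i,\Theta)$. Multiplying $A$ on the right by an orthogonal matrix, we may require it to be positive definite, and $\ln\det$ is concave on such matrices.

Given a maximizer in \eqref{Lambda}, the \emph{weight} of $s_i$ is $w_i=\|A^{-1}\lambda_i\hat s_i\|$.

\begin{algorithm}
\caption{Frank-Wolfe Method with a Centered Correction}\label{alg}
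\begin{algorithmic}[1]
\Require $x_0\in Q$, $D$, $M$, $\varepsilon$, tolerance $\chi\ge0$
\State $W\gets(s)$ with $s\in\LMO(\nabla f(x_0))$; \ $\Delta\gets M$
\Loop
\State $\tau\gets2d/\Delta$
\State find $\lambda$ maximizing $\Lambda(\lambda)-\tau f(x(\lambda))$ over the simplex, up to error $\chi$ \label{line:sub}
\If{$|W|=5d$}
\State remove from $W$ a point of least weight $w_i$
\Else
\State $x\gets x(\lambda)$; \ $s\in\LMO(\nabla f(x))$; \ $G\gets\langle\nabla f(x),x-s\rangle$
\If{$G\le\varepsilon$} \Return $x$
\ElsIf{$G\le\Delta$} $\Delta\gets\Delta/2$
\Else{} append $s$ to $W$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The points at which Algorithm~\ref{alg} calls the LMO form a run with memory $5(n+1)$. We analyze the algorithm under either of two assumptions:
\begin{itemize}
\item[(E)] $\chi=0$;
\item[(S)] $\chi\le\xi\rho$, and $f$ is $L$-smooth with $LD^2\le M$.
\end{itemize}
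The parameter $\Delta$ is halved only when it exceeds $\varepsilon$. So $\Delta>\varepsilon/2$ and $\tau\le4d/\varepsilon$ throughout.

\subsection{Analysis of the steps}

Our potential is
\[
P(W)=\max\{\Lambda(\lambda)-\tau(f(x(\lambda))-f^*):\ \lambda\text{ in the simplex}\}.
\]
Let $\omega(t)=-t-\ln(1-t)=\sum_{j\ge2}t^j/j$. Applying this series to the eigenvalues of a symmetric matrix $U$ with Frobenius norm $\|U\|_F<1$ gives
\begin{equation}\label{logdet}
\ln\det(I+U)\ge\tr U-\omega(\|U\|_F).
\end{equation}

\begin{lemma}\label{lem:lewis}
At a maximizer in \eqref{Lambda} we may assume that
\[
\|\theta_i\|=1,\qquad A^{-1}\lambda_i\hat s_i=w_i\theta_i,\qquad \sum_iw_i\theta_i\theta_i^\top\preceq I.
\]
Consequently $\sum_iw_i\le d$. Moreover, for every $p\in\mathbb R^r$, the matrix $U(p)=\sum_ip_iw_i\theta_i\theta_i^\top$ satisfies $\|U(p)\|_F^2\le\sum_iw_ip_i^2$.
\end{lemma}

\begin{proof}
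The gradient of $\ln|\det A|$ in $\theta_i$ is $A^{-1}\lambda_i\hat s_i$. If $\lambda_i>0$, this gradient is nonzero, so $\theta_i$ is its normalization. If $\lambda_i=0$, take any unit vector.

It follows that $I-\sum_iw_i\theta_i\theta_i^\top=\rho A^{-1}\Theta$. For a unit vector $v$ and $t\in[0,1]$, the matrix $\Theta(I-tvv^\top)$ is feasible. The derivative of the objective at $t=0$ is $-\rho v^\top A^{-1}\Theta v$, and it must be nonpositive. This proves the matrix inequality, and taking traces gives $\sum_iw_i\le d$.

Finally, $p_ip_j\le(p_i^2+p_j^2)/2$ gives
\[
\|U(p)\|_F^2=\sum_{i,j}p_ip_jw_iw_j\langle\theta_i,\theta_j\rangle^2
\le\sum_iw_ip_i^2\sum_jw_j\langle\theta_i,\theta_j\rangle^2\le\sum_iw_ip_i^2.
\]
\qed
\end{proof}

If each $\lambda_i$ is replaced by $(1+p_i)\lambda_i$ while $\theta_i$ and $\Theta$ are kept, then $A$ becomes $A(I+U(p))$. The next lemma brings such weights back to the simplex.

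\begin{lemma}\label{lem:normalize}
Let $\lambda'\ge0$ be weights on a list $W'$ such that $\sum_i\lambda_i'\hat s_i=c(\hat y+e)$, where $y\in Q$, $c\ge1$ and $\|e\|\le\rho$. Then
\[
P(W')\ge\Lambda(\lambda')-d\ln c-\tau(f(y)-f^*)-\xi\|e\|/\rho .
\]
\end{lemma}

\begin{proof}
Rescaling $\Theta$ or the $\theta_i$ in \eqref{Lambda} shows that $\Lambda(\lambda'/a)\ge\Lambda(\lambda')-d\ln\max\{a,1\}$ for $a>0$. Write $e=(e',e_0)$. The vector $\lambda''=\lambda'/(c(1+e_0))$ lies in the simplex, and
\[
\Lambda(\lambda'')\ge\Lambda(\lambda')-d\ln c-d\|e\|.
\]
Also,
\[
\|x(\lambda'')-y\|=\frac{\|De'-e_0(y-x_0)\|}{1+e_0}\le2D\|e\|,
\]
so $f(x(\lambda''))\le f(y)+2M\|e\|$. The claim follows from $d+2\tau M\le9dM/\varepsilon\le\xi/\rho$. \qed
\end{proof}

In the next two lemmas, $\lambda$ is the vector found in line~\ref{line:sub}, $x=x(\lambda)$, and $A,\theta_i,\Theta,w_i$ are as in Lemma~\ref{lem:lewis}.

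\begin{lemma}\label{lem:stationary}
Let $|p_i|\le1$, $\|U(p)\|_F\le1/2$, and $\sum_ip_i\lambda_i\hat s_i=\alpha\hat s+e$, where $s\in Q$, $\alpha\in[0,1]$ and $\|e\|\le\rho$. If $\alpha=0$ or $\langle\nabla f(x),x-s\rangle\ge\Delta$, then $\tr U(p)\le3\xi$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$ put $\lambda_i'=(1+tp_i)\lambda_i$. By \eqref{logdet} and $\omega(t/2)\le t^2/4$,
\[
\Lambda(\lambda')\ge\Lambda(\lambda)+t\tr U(p)-t^2/4.
\]
We have $\sum_i\lambda_i'\hat s_i=c(\hat y+te/c)$, where $c=1+t\alpha\le2$ and $y=x+(t\alpha/c)(s-x)$. Moreover,
\[
f(y)\le f(x)-t\alpha\Delta/2+R(t),
\]
with $R(t)=o(t)$ by differentiability, and $R(t)\le Mt^2/2$ under (S). Note that $\tau t\alpha\Delta/2=dt\alpha\ge d\ln c$. Lemma~\ref{lem:normalize} and the $\chi$-optimality of $\lambda$ therefore give
\[
\tr U(p)\le\frac\chi t+\frac t4+\frac{\tau R(t)}t+\xi .
\]
Under (E), let $t\to0$. Under (S), take $t=\rho$ and use $\rho(1/4+\tau M/2)\le\xi$. \qed
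\end{proof}

\begin{lemma}\label{lem:steps}
Appending a point increases $P$ by at least $0.146$. Removing a point decreases $P$ by at most $0.133$. Halving $\Delta$ decreases $P$ by at most $2d+1$.
\end{lemma}

\begin{proof}
\textbf{Appending $s$.} Define $\alpha>0$ and a unit vector $\theta$ by $\alpha A^{-1}\hat s=\theta/3$. Put $p_i=\langle\theta_i,\theta\rangle/3$. Expanding $\alpha\hat s=A\theta/3$ gives
\[
\sum_ip_i\lambda_i\hat s_i=\alpha\hat s+e,\qquad e=-\rho\Theta\theta/3 .
\]
The last coordinate shows that $\alpha\le1/3+\rho\le1$. Lemma~\ref{lem:lewis} gives $\|U(p)\|_F\le1/3$. Since $G>\Delta$, Lemma~\ref{lem:stationary} gives $\tr U(p)\le3\xi$.

Assign $(1-p_i)\lambda_i$ to the old points. Assign $\alpha$ and the vector $\theta$ to $s$. The new weighted sum is $\hat x-e$, and the new matrix is $A(I-U(p)+\theta\theta^\top/3)$. Since $0\prec I-U(p)\preceq\frac43I$, the rank-one term multiplies the determinant by
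\[
1+\tfrac13\theta^\top(I-U(p))^{-1}\theta\ge\tfrac54.
\]
By \eqref{logdet} and Lemma~\ref{lem:normalize}, $P$ increases by at least
\[
\ln\tfrac54-\omega(\tfrac13)-4\xi-\chi\ \ge\ \tfrac13+\ln\tfrac56-5\xi\ >\ 0.146 .
\]

\textbf{Removing $s_j$.} Its weight $w=w_j$ is at most $1/5$, because $|W|=5d$ and $\sum_iw_i\le d$. Put
\[
p_j=-1,\qquad p_i=\frac w{1-w}\langle\theta_i,\theta_j\rangle\quad(i\ne j).
\]
Expanding $\lambda_j\hat s_j=wA\theta_j$ gives
\[
\sum_ip_i\lambda_i\hat s_i=e,\qquad e=-\frac{w\rho}{1-w}\Theta\theta_j .
\]
We have $\sum_{i\ne j}w_i\langle\theta_i,\theta_j\rangle^2\le1-w$. Separating the $j$th term and applying Lemma~\ref{lem:lewis} to the others, we get
\[
\|U(p)\|_F\le w+\frac w{\sqrt{1-w}}<0.424 .
\]
Lemma~\ref{lem:stationary}, applied to $-p$ with $\alpha=0$, gives $\tr U(p)\ge-3\xi$.

The numbers $(1+p_i)\lambda_i$ are nonnegative and vanish at $j$, and their weighted sum is $\hat x+e$. By \eqref{logdet} and Lemma~\ref{lem:normalize}, $P$ decreases by at most $\omega(0.424)+4\xi+\chi<0.133$.

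\textbf{Halving $\Delta$.} Here $f(x)-f^*\le G\le\Delta$. Keeping $\lambda$ and doubling $\tau$ loses at most $\tau\Delta+\chi\le2d+1$. \qed
\end{proof}

\subsection{Linear convergence rate}

\begin{theorem}\label{thm:upper}
Let $Q\subset\mathbb R^n$ be compact and convex with diameter at most $D$. Let $f$ be convex and continuously differentiable with $D\|\nabla f\|\le M$ on $Q$, and let $0<\varepsilon\le M$. Under (E) or (S), Algorithm~\ref{alg} returns a point with $f(x)-f^*\le G(x)\le\varepsilon$ after
\[
O\Big(n\log\frac{2nM}\varepsilon\Big)
\]
passes through its loop, with an absolute implied constant. It stores at most $5(n+1)$ points and calls the LMO at most once per pass.
\end{theorem}

\begin{proof}
Initially $\Delta=M$, and $f-f^*\le M$ on $Q$, so $P\ge d\ln\rho-2d$. At all times $P\le d\ln2$, because $\|A\|_{\rm op}\le\sqrt2+\rho\le2$ when $\lambda$ is in the simplex.

Suppose that the algorithm has so far made $n_+$ additions, $n_-$ removals and $n_0$ halvings. Then $n_-\le n_+$ and $n_0\le\log_2(2M/\varepsilon)$. By Lemma~\ref{lem:steps},
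\[
0.013\,n_+\le d\ln(2/\rho)+2d+(2d+1)\log_2(2M/\varepsilon).
\]
Every pass that does not return is of one of these three kinds. This proves the bound. \qed
\end{proof}

\section{Application to Distributed Optimization}

In the protocol of \cite{VS}, each iteration costs one round, in which $\nabla F(x_k)$ is collected. A lower bound on iterations is thus a lower bound on rounds for methods that follow this protocol. In the upper bound below we count every gradient of $F$, including those spent in line~\ref{line:sub}. Computation at the central node is taken to be exact and is not counted.

\begin{theorem}\label{thm:distr}
Consider distributed problems in $\mathbb R^n$ with $L$-smooth and $\mu$-strongly convex local losses, similarity constant $\sigma\in[0,L]$, and a feasible set of diameter at most $D$.
\begin{itemize}
\item[(a)] Let $1\le m\le n/2$, $D/\delta\ge48n$ and $\varepsilon\le1/64$. Over problems with $B(x^*,\delta)\subset Q$, the optimal worst-case number of iterations in which a method with memory $m$ reaches $F(x_k)-F^*\le\varepsilon(F(x_0)-F^*)$ is
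\[
\Theta\Big(\frac L\mu\,\frac{D^2}{\delta^2}\,\log\frac1\varepsilon\Big).
\]
The constants are absolute, and the Euclidean short step attains this order.
\item[(b)] Let $M=LD^2+D\|\nabla F(x_0)\|$ and $0<\varepsilon\le M$. Algorithm~\ref{alg}, which has memory $5(n+1)$, can be implemented so that it reaches $F(x)-F^*\le\varepsilon$ in
\[
O\Big(n\Big(1+\frac\sigma\mu\Big)\log^2\frac{2nM}\varepsilon\Big)
\]
rounds. It needs neither values of $F$ nor an interior solution.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Give every node the quadratic of Theorem~\ref{thm:lower}. Then $\tilde F=F$, so similarity holds with every $\sigma\ge0$. Since $\nu\ge1/4$, \eqref{lower} forces $k\ge2^{-15}\K\ln(1/(8\varepsilon))$.

For the upper bound we recall the argument of \cite{GM}. The ball condition gives $G(x)\ge\delta\|\nabla F(x)\|$, and strong convexity gives $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$. The short step $\alpha=\min\{1,G(x)/(L\|s-x\|^2)\}$ therefore decreases $F$ by at least
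\[
\min\Big\{\frac{G(x)}2,\frac{G(x)^2}{2LD^2}\Big\}\ge\frac{F(x)-F^*}{\K}.
\]

(b) We have $D\|\nabla F\|\le M$ on $Q$, and (S) holds with $\chi=\xi\rho$. Line~\ref{line:sub} asks us to minimize the convex function $\Psi(\lambda)=F(x(\lambda))-\Lambda(\lambda)/\tau$ to accuracy $\chi/\tau$. We use the Bregman gradient method \cite{BBT,LFN} with the divergence of \eqref{kernel}. From any $\lambda^0$ in the simplex, set $y_i=x(\lambda^i)$ and
\[
\lambda^{i+1}\in\arg\min_\lambda\big\{\langle\nabla F(y_i),x(\lambda)\rangle+V(x(\lambda),y_i)-\Lambda(\lambda)/\tau\big\}.
\]
Each step takes one round.

Let $\lambda^*$ minimize $\Psi$ and put $y^*=x(\lambda^*)$. The optimality condition of the step and the two inequalities \eqref{relative} give
\[
0\le\Psi(\lambda^{i+1})-\Psi(\lambda^*)\le(1-1/\kappa_\sigma)V(y^*,y_i)-V(y^*,y_{i+1}).
\]
Since $V\le(L+\sigma)D^2/2\le M$, the error after $i\ge1$ steps is at most $(1-1/\kappa_\sigma)^iM$. So line~\ref{line:sub} takes
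\[
\lceil\kappa_\sigma\ln(\tau M/\chi)\rceil=O(\kappa_\sigma\log(2nM/\varepsilon))
\]
rounds. Theorem~\ref{thm:upper} bounds the number of times it is executed. \qed
\end{proof}

To compare the two regimes, take the problems of Theorem~\ref{thm:lower} with $n$ and $D/\delta$ fixed, and let $L/\mu\to\infty$. Reducing the initial error by a factor of $64$ takes $\Omega(L/\mu)$ iterations with memory $n-1$. With memory $5(n+1)$ it takes $O(\log^2(L/\mu))$ rounds.

Part (a) says that \cite[Algorithm 2]{VS} cannot improve on the Euclidean step in the worst case. It can also be much slower. That algorithm uses \eqref{step} with $L_k=1$, a parameter $\eta>1$ and $\gamma_{-1}=2$. Its cap $\gamma_{\max}$ is not specified in \cite{VS}, and we take it to be $2$, the largest exponent allowed there. Iteration $k$ first tries $\gamma_k=\min\{\gamma_{k-1}+\eta(\gamma_{k-1}-1),2\}$. It then divides $\gamma_k-1$ by $\eta$ until
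\begin{equation}\label{test}
V(x_k+\alpha_k(s_k-x_k),x_k)\le\alpha_k^{\gamma_k}V(s_k,x_k).
\end{equation}

\begin{proposition}\label{prop:adapt}
Let $Q=[-1/3,1/3]$, let every local loss be $F(x)=\ln\cosh x$, and fix $\sigma\ge0$ and $\eta>1$. The divergence of \eqref{kernel} has TSE $3/2$. For every sufficiently small $x_0\ne0$, the algorithm just described has
\[
F(x_k)-F^*=\Theta\big(k^{-2/(\eta-1)}\big),
\]
whereas the Euclidean short step converges linearly.
\end{proposition}

\begin{proof}
Here $h(x)=\ln\cosh x+\sigma x^2/2$, and $|(\ln h'')'|\le2\tanh(1/3)\le2/3$ on $Q$. Hence, for $t\in(0,1]$,
\[
h''((1-t)x+tz)\le e^{4(1-t)/9}h''(z)\le t^{-4/9}h''(z).
\]
The formula $V(z,\tilde z)=(z-\tilde z)^2\int_0^1(1-r)h''(\tilde z+r(z-\tilde z))\,dr$ then gives TSE $14/9$, and hence $3/2$.

At $x\ne0$ the oracle returns $s=-\operatorname{sign}(x)/3$. As $x\to0$ and $\alpha\to0$,
\[
\frac{V(x+\alpha(s-x),x)}{\alpha^2V(s,x)}\longrightarrow\frac{1+\sigma}{18\,h(1/3)}>1,
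\]
because $\ln\cosh t<t^2/2$ for $t\neq0$. Also, $G(x)/(2V(s,x))\sim c|x|$ with a constant $c>0$.

So for small $|x_k|$, the test \eqref{test} rejects the exponent $2$ and accepts $1+1/\eta$. The next iteration tries $2$ again. Consequently
\[
|x_{k+1}|=|x_k|-(c^\eta/3+o(1))|x_k|^\eta,
\]
where $o(1)$ refers to $x_k\to0$. For small $|x_0|$, this sequence stays positive and decreases to zero, and $|x_{k+1}|^{1-\eta}-|x_k|^{1-\eta}\to(\eta-1)c^\eta/3$. The rate follows from $F(x)\sim x^2/2$.

Finally, $F$ is smooth and strongly convex on $Q$, and $x^*=0$ is interior. The upper bound in the proof of Theorem~\ref{thm:distr}(a) therefore applies to the short step. \qed
\end{proof}

\section{Conclusion}

For the methods of Definition~\ref{def:memory}, the memory needed to replace the Euclidean condition number by the relative one is linear in the dimension. With fewer than $n$ stored vertices, the worst-case number of iterations is proportional to $L/\mu$, even when all nodes hold the same data. With $5(n+1)$ stored vertices, $L$ enters only through logarithms, at the price of a factor $n$ and of convex subproblems at the central node.

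We have not located the exact threshold between these two values. The lower bounds also leave open methods that keep several averaged points, and they rely on the oracle returning extreme points.

\end{document}
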